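# The optimal accuracy of smooth formulae for the connections of large perceptrons with random teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the connections of a perceptron can be written as a smooth function of its Hebb vector. All $2^N$ inputs are equally likely, the teacher has no threshold and is drawn uniformly from a hypercube, and the error is averaged over teachers. We consider polynomial formulae that are *tame*: they are subexponentially bounded on a fixed ball, and their output is at least subexponentially large for all but exponentially rare teachers. For degree at most $e^{\lambda N}$, $0<\lambda<\ln 2$, we calculate the optimal error exponent exactly. It has three regimes. The optimal error is $(2/\pi)^{N+o(N)}$ at degree $(\pi/e)^N$, and is the same at every smaller exponential degree. It then falls, and error-free learning requires degree $2^{N-o(N)}$. The lower bound also holds for non-polynomial formulae with comparable bounds on their derivatives.

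## 1. Introduction

A linearly separable task on $\{-1,1\}^N$ is determined by its $N$ input–output correlations. These form its Hebb vector $h$, known in threshold logic as the Chow parameters [2]. Wiegerinck and Coolen [1] turned this fact into an equation for the connections, which they solved as a series in the system size. Up to normalization, the first two orders are

$$J_i=h_i\Big[1-\frac{\pi}{6}h_i^2+\frac{\pi^2}{16}\sum_j h_j^4\Big]. \tag{1}$$

The leading term is Hebb's rule, whose good performance in large systems had been found by Vallet [3]. In simulations with teachers drawn from a hypercube, the correction was seen to reduce the error [1]. One may ask how far higher orders, resummations or better coefficients could take this improvement.

Later work on recovering connections from $h$ has been mainly algorithmic. For arbitrary tasks, O'Donnell and Servedio [4] gave an approximation scheme, and De *et al* [5] reached error $\varepsilon$ in time $\tilde O(N^2)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. On the probabilistic side, Klartag and Sodin [6] showed that random weights improve the Gaussian approximation of $B\cdot s$ to order $1/N$. Dolgopyat and Fernando [7] traced the breakdown of the Edgeworth series for identically distributed discrete variables to resonances of the characteristic function. Borgs *et al* [8] analysed random signed sums on the scale of their level spacing. We know of no earlier determination of the best error that a smooth formula can reach.

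In this paper we obtain that error, to exponential order, for the ensemble used in [1]. We prove a lower bound for all smooth formulae and construct polynomials that attain it. In particular, a tame polynomial of degree at most $(\pi/e)^N$ misclassifies on average at least $(4/\pi)^{N-o(N)}$ inputs. The obstruction comes from rare resonances of $\prod_j\cos(tB_j)$ at exponentially large $t$. The three regimes arise by the mechanism familiar from the random energy model at complex temperature [9, 10], although we use no results on that model.

## 2. Approximate solutions of the fixed-point equation

### 2.1. Rules and their errors

Brackets $\langle\cdots\rangle$ denote the uniform average over $s\in\{-1,1\}^N$, and $\operatorname{sgn}0=0$. A task $B\ne0$ has direction $b=b(B)=B/|B|$ and Hebb vector

$$h(B)=\langle s\operatorname{sgn}(B\cdot s)\rangle,\qquad |h(B)|\le1 .$$

The fixed-point equation of [1] is $h(J)=h(B)$. We draw $B$ uniformly from $[-1,1]^N$ and rescale it so that $\max_j|B_j|=1$. It is then uniform on the surface of the cube. Probabilities and averages over tasks are written $\Pr$ and $\mathbb E$. An event is *exponentially rare* if its probability is at most $e^{-cN}$ for some fixed $c>0$.

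Let $\varepsilon(B,B')$ be the fraction of inputs with $\operatorname{sgn}(B\cdot s)\neq\operatorname{sgn}(B'\cdot s)$. A *rule* is a measurable map $J:\mathbb R^N\to\mathbb R^N$, and its mean error is

$$\bar\varepsilon=\mathbb E\,\varepsilon\big(B,J(h(B))\big).$$

The performance $Q_N$ of [1] satisfies $\bar\varepsilon\le1-Q_N\le2\bar\varepsilon$.

A look-up table has zero error [2], so some restriction on rules is needed. We call $J$ *$(k,L)$-smooth at $y$* if, on the ball of radius $1/L$ about $y$, it does not vanish and its direction $\Phi=J/|J|$ is $C^k$ with $\|D^j\Phi\|\le L^j$ for $1\le j\le k$.

The error exponent will be

$$\kappa(\lambda)=\max_{1\le q\le2}\Big[\Big(1-\frac1q\Big)\lambda-\frac1q\ln M(q)\Big], \tag{2}$$

where

$$M(q)=\frac1\pi\int_0^\pi|\cos x|^q\,dx=\frac{\Gamma(\frac{q+1}2)}{\sqrt\pi\,\Gamma(\frac q2+1)}.$$

Put $\xi=M'/M$ and $S(q)=q\xi(q)-\ln M(q)$. Since $\ln M$ is strictly convex, $S$ is strictly increasing. The bracket in (2) has derivative $(\lambda-S(q))/q^2$. Using $\xi(1)=\ln2-1$ and $\xi(2)=\frac12-\ln2$, we find

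$$\kappa(\lambda)=\begin{cases}\ln(\pi/2), & 0\le\lambda\le\lambda_1=\ln(\pi/e),\\ \lambda-\xi(q)\ \text{ with } S(q)=\lambda, & \lambda_1\le\lambda\le\lambda_2=\ln(e/2),\\ \tfrac12(\lambda+\ln2), & \lambda_2\le\lambda\le\ln2 .\end{cases}$$

This function is continuous and non-decreasing, and $\lambda<\kappa(\lambda)<\ln2$ for $\lambda<\ln2$.

**Theorem 1.** *Let $0\le\lambda<\ln2$ and $\eta>0$. There is an integer $k$ such that, for every $\gamma>0$, the following holds for all large $N$. If $\Pr(U)\le e^{-\gamma N}$ and $J$ is $(k,e^{\lambda N})$-smooth at $h(B)$ for every $B\notin U$, then*

$$\mathbb E\big[\varepsilon(B,J(h(B)))\,1_{B\notin U}\big]\ge e^{-N(\kappa(\lambda)+\eta)} .$$

**Theorem 2.** *Let $0<\lambda<\ln2$ and $\eta>0$. For all large $N$ there is a polynomial rule of degree at most $e^{\lambda N}$, with $|J(y)|\le C(\lambda,\eta)$ for $|y|\le2$, for which both $\bar\varepsilon$ and $\Pr(|J(h(B))|<\frac12)$ are at most $e^{-N(\kappa(\lambda)-\eta)}$.*

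A sequence of polynomial rules is *tame* if $|J(y)|\le e^{o(N)}$ for $|y|\le2$, and $|J(h(B))|\ge e^{-o(N)}$ outside an exponentially rare set of tasks. Hebb's rule and (1) are tame, since $|h|\ge\langle|b\cdot s|\rangle\ge1/\sqrt3$. No symmetry is required, and the coefficients may depend on $N$.

**Corollary.** *Let $0<\lambda<\ln2$. Every tame sequence of degree at most $e^{\lambda N}$ has $\bar\varepsilon\ge e^{-N\kappa(\lambda)-o(N)}$, and $\kappa(\lambda)$ cannot be replaced by a smaller number. A tame sequence that is error-free outside an exponentially rare set of tasks has degree at least $2^{N-o(N)}$.*

### 2.2. The smooth and rough parts of the Hebb vector

We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le N^CY$ for large $N$, where $C$ depends only on fixed parameters. The $2N$ faces of the cube are equivalent. When estimating averages we therefore take $B_N=1$, with the other $n=N-1$ components independent and uniform on $[-1,1]$.

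The Hebb vector is the gradient, almost everywhere, of

$$F(B)=\langle|B\cdot s|\rangle=\frac2\pi\int_0^\infty\frac{1-\Pi_B(t)}{t^2}\,dt,\qquad \Pi_B(t)=\prod_j\cos(tB_j).$$

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$R(B)=-\frac2\pi\int_0^\infty\chi\Big(\frac{t|B|}{N^2}\Big)\frac{\Pi_B(t)}{t^2}\,dt,\qquad m=\nabla(F-R),\qquad r=h-m .$$

Both $F$ and $R$ are homogeneous of degree one. The function $F-R$ involves $\Pi_B(t)$ only for $t\le2N^2/|B|$. Hence $m$ is smooth, and its derivatives of any fixed order are $O^*(1)$ for $|B|\ge\frac12$. The matrix $Dm(B)$ is symmetric and annihilates $B$.

The following facts are proved in the appendices.

**Lemma 1.** *For $1<q\le2$ and any fixed vector $v$ with $|v|\le\frac12$,*

$$\big(\mathbb E|r(B+v)-r(B)|^q\big)^{1/q}\lesssim M(q)^{N/q}|v|^{1-1/q}.$$

**Lemma 2.** *There is a set of good tasks, whose complement has probability $O^*(4^{-N})$, on which the eigenvalues of $Dm(B)$ restricted to $B^\perp$ are at least $c/\sqrt N$.*

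**Lemma 3.** *There is a function $\zeta(B)\ge2^{-N}$ with $\mathbb E\zeta\lesssim2^{-N}$ such that, for every task $B$ and every $B'\neq0$ with direction $b'$,*

$$|b-b'|\lesssim|h(B)-h(B')|+\zeta(B),\qquad \varepsilon(B,B')\lesssim|b-b'|+\zeta(B).$$

Since $|h(B)-h(B')|\le2\sqrt N\,\varepsilon(B,B')$, lemma 3 also gives

$$|b-b'|\lesssim\varepsilon(B,B')+\zeta(B). \tag{3}$$

## 3. Smooth rules: the lower bound

In this section we show that $r$ cannot be approximated locally by polynomials. We then show that an accurate smooth rule would supply such an approximation.

### 3.1. Signed sums on a circle

**Lemma 4.** *Let $\lambda_1<\lambda<\ln2$, $\lambda\ne\lambda_2$, and $T=e^{\lambda N+O(1)}$. Let $g_0$ be a real even function on $\mathbb R/\mathbb Z$ with mean zero. Suppose that $\|g_0\|_2^2$ and $\|g_0\|_4^4$ are $O(1/T)$, and that $|\hat g_0(\nu)|\ge c/T$ for all integers $\nu\in[a_1T,a_2T]$, where $0<a_1<a_2$ are fixed. If $u$ is uniform on $(\mathbb R/\mathbb Z)^n$ and $s\in\{-1,1\}^n$, then*

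$$\mathbb E|\langle g_0(u\cdot s)\rangle|\ge e^{-N\kappa(\lambda)-o(N)}.$$

*Proof.* Put $g_j(y)=\frac12[g_{j-1}(y+u_j)+g_{j-1}(y-u_j)]$ and $d=n-1$. All $g_j$ are even and have mean zero, and $\langle g_0(u\cdot s)\rangle=g_d(u_n)$. We must therefore bound $\mathbb E\|g_d\|_1$. Note that

$$\hat g_d(\nu)=\hat g_0(\nu)\,\Pi_\nu,\qquad \Pi_\nu=\prod_{j\le d}\cos(2\pi\nu u_j).$$

Let $\mathcal P$ be the set of primes in $[a_1T,a_2T]$. By the prime number theorem, $|\mathcal P|=e^{\lambda N-o(N)}$. Take $q\in[1,2]$ and $\tau>0$ with $S(q)+2\tau<\lambda$, and define

$$W_\nu=\frac{|\Pi_\nu|^q}{M(q)^d}\;1\big\{\,\big|\ln|\Pi_\nu|-d\,\xi(q)\big|\le\tau d\,\big\}.$$

Then $W_\nu\le e^{d(S(q)+2\tau)}$. The law of large numbers for the density $f(y)=|\cos2\pi y|^q/M(q)$ gives $\mathbb EW_\nu\to1$, and this mean does not depend on $\nu$.

Since $f$ is Lipschitz, $\hat f(l)=O(1/|l|)$. For distinct primes $\nu,\nu'\in\mathcal P$ it follows that

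$$\int_0^1f(\nu y)f(\nu'y)\,dy=\sum_l\hat f(l\nu')\hat f(-l\nu)=1+O(T^{-2}).$$

Thus $\mathbb EW_\nu W_{\nu'}\le1+o(1)$. The diagonal terms $\mathbb EW_\nu^2$ are $o(|\mathcal P|)$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{\nu\in\mathcal P}W_\nu\ge\tfrac12|\mathcal P|. \tag{4}$$

*The case $\lambda<\lambda_2$.* By (4), some $W_\nu$ is non-zero. For this $\nu$,

$$\|g_d\|_1\ge|\hat g_d(\nu)|\ge cT^{-1}e^{d(\xi(q)-\tau)}.$$

Letting $S(q)$ increase to $\lambda$ and $\tau$ decrease to zero gives the claim.

*The case $\lambda>\lambda_2$.* We take $q=2$. Then (4) and Parseval's identity give

$$\|g_d\|_2^2\ge e^{-o(N)}2^{-N}/T. \tag{5}$$

We also need the fourth norm. For independent uniform $y$ and $u_j$, the points $y\pm u_j$ are independent and uniform. Averaging over $u_j$ therefore gives

$$\mathbb E_{u_j}\|g_j\|_2^2=\tfrac12\|g_{j-1}\|_2^2,\qquad \mathbb E_{u_j}\|g_j\|_4^4=\tfrac18\|g_{j-1}\|_4^4+\tfrac38\|g_{j-1}\|_2^4 .$$

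Let $\mathcal A_j$ be the event that $2^i\|g_i\|_2^2\le10\|g_0\|_2^2$ for all $i\le j$. The maximal inequality for non-negative martingales gives $\Pr(\mathcal A_d)\ge0.9$. The numbers $x_j=\mathbb E[\|g_j\|_4^41_{\mathcal A_j}]$ satisfy

$$x_j\le\tfrac18x_{j-1}+150\cdot4^{-j}\|g_0\|_2^4 .$$

Hence

$$x_d\le8^{-d}\|g_0\|_4^4+300\cdot4^{-d}\|g_0\|_2^4=O(4^{-N}T^{-2}),$$

where we used $T\le2^N$. With probability at least $\frac12$ we thus have both (5) and $\|g_d\|_4^2=O(2^{-N}/T)$. On this event, Hölder's inequality gives

$$\|g_d\|_1\ge\frac{\|g_d\|_2^3}{\|g_d\|_4^2}\ge e^{-o(N)}(2^NT)^{-1/2}. \qquad\square$$

### 3.2. Return to the hypercube

For $\sigma>0$, let $w$ be uniform on the window $\mathcal W=[-\sigma,\sigma]^n\times\{0\}$. Define

$$X(B)=\inf_p\ \mathbb E_w|r(B+w)-p(w)|,$$

where $p$ runs over polynomial maps of degree less than $k$.

**Lemma 5.** *If $\sigma=e^{-\lambda N}$ with $\lambda_1<\lambda<\ln2$, and $k\lambda>2$, then $\mathbb EX\ge e^{-N\kappa(\lambda)-o(N)}$.*

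*Proof.* By Taylor's theorem for $m$, replacing $r$ by $h$ changes $X$ by $O^*(\sigma^k)=O(e^{-2N})$.

Choose a non-zero even smooth function $\Theta$, supported in $[-1,1]$, whose moments of orders $0,\dots,k$ vanish. Then $\Theta'(w_1/\sigma)$ is bounded and orthogonal to polynomials of degree less than $k$ in $w_1$. We have $h_1(B)=\langle\operatorname{sgn}(B_1+\sum_{j\ge2}B_js_j)\rangle$, so integration by parts gives

$$\mathbb E_{w_1}\big[h_1(B+w)\,\Theta'(w_1/\sigma)\big]=-Z(x),\qquad Z(x)=\Big\langle\Theta\Big(\frac{1+x\cdot s}{\sigma}\Big)\Big\rangle ,$$

where $x=(B_1,B_2+w_2,\dots,B_n+w_n)$ and now $s\in\{-1,1\}^n$. The density of $x$ is $2^{-n}$ on $[-1+\sigma,1-\sigma]^n$.

Fix a small $\tau>0$ with $\lambda-\tau>\lambda_1$ and $\lambda-\tau\neq\lambda_2$. Let $\beta_1\le e^\tau/2$ be a smooth even probability density with compact support in $(-1,1)$, and put $\beta(x)=\prod_j\beta_1(x_j)$. Then

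$$\mathbb EX\ge c\,e^{-\tau N}\int\beta|Z|\,dx-O(e^{-2N}). \tag{6}$$

We now average out the coarse part of $x$. Put $\ell=1/\lceil e^{\tau N}\rceil$ and

$$\bar Z(u)=\ell^n\sum_{K\in\mathbb Z^n}\beta(u+\ell K)Z(u+\ell K).$$

The mean of $|\bar Z|$ over $[0,\ell)^n$ is at most $\int\beta|Z|$.

Let $\beta_j$ be the $j$-fold convolution of $\beta_1$. Its derivatives obey the same bounds as those of $\beta_1$. By Poisson summation, replacing one convolution integral with a Riemann sum of mesh $\ell$ costs $O(\ell^a)$, for any fixed $a$. Induction on the number of factors gives

$$\ell^{n-1}\sum_{K_1+\dots+K_n=i}\ \prod_j\beta_1(s_ju_j+\ell K_j)=\beta_n(u\cdot s+\ell i)+O(N\ell^a).$$

In the term of $\bar Z$ belonging to $s$, substitute $K_j\to s_jK_j$ and use that $\beta_1$ is even. Since $1/\ell$ is an integer, taking $a$ large yields

$$\bar Z(u)=\ell\,\langle G(u\cdot s)\rangle+O(e^{-2N}).$$

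Here $G$ has period $\ell$ and equals $\Theta(y/\sigma)\beta_n(y-1)$ for $|y|\le\ell/2$.

The local limit theorem for bounded densities [11] gives $\beta_n(-1)\ge c/\sqrt N$. Thus, within this period,

$$G(y)=\beta_n(-1)\,\Theta(y/\sigma)\,[1+o(1)]$$

uniformly. The vanishing moments of $\Theta$ make the mean of $G$ at most $O(\sigma^{k+1})$.

Only the even part of $G$ contributes to $\langle G(u\cdot s)\rangle$. Take this part, subtract its mean, divide by $\beta_n(-1)$ and rescale the period to one. The resulting function $g_0$ satisfies the hypotheses of lemma 4 with $T=\ell/\sigma$. Indeed, $\hat g_0(\nu)=T^{-1}[\hat\Theta(2\pi\nu/T)+o(1)]$ for $\nu\ne0$, and $\hat\Theta$ is bounded away from zero on some positive interval.

Lemma 4 and (6) now give $\mathbb EX\ge e^{-N(\kappa(\lambda-\tau)+2\tau)-o(N)}$. Since $\tau$ is arbitrarily small, the claim follows. $\square$

### 3.3. Proof of theorem 1

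Choose $\lambda'$ with $\max(\lambda,\lambda_1)<\lambda'<\ln2$ and $\kappa(\lambda')<\kappa(\lambda)+\eta/2$. Choose $k$ with $k(\lambda'-\lambda)>2$, and put

$$L=e^{\lambda N},\qquad\sigma=e^{-\lambda'N},\qquad A=e^{-N\kappa(\lambda')}.$$

It suffices to prove the bound on each face. Define

$$\rho(w)=r(B+w)-r(B),\qquad\rho^*(w)=|\rho(w)|+\int_0^1|\rho(tw)|\,dt .$$

The maximizer $q$ in (2) at $\lambda'$ exceeds one, and lemma 1 gives $(\mathbb E\rho^{*q})^{1/q}\lesssim A$. By Hölder's inequality, any exponentially rare event contributes exponentially less than $A$ to $\mathbb E\rho^*$.

The component of $\rho$ along $B$ is small. Euler's identity $B\cdot r(B)=R(B)$ gives, almost surely,

$$B\cdot\rho(w)=R(B+w)-R(B)-w\cdot r(B+w)=\int_0^1w\cdot[\rho(tw)-\rho(w)]\,dt=O^*(\sigma\rho^*). \tag{7}$$

Write $A/\sigma=e^{-2c_1N}$, where $c_1>0$. Let $V$ be the set of pairs $(B,w)$ for which at least one of the following holds:

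- $B$ is not good;
- $|B_j|>1-\sigma$ for some $j\le n$;
- $B$ or $B+w$ lies in $U$;
- $|\rho(w)|>\sigma e^{-c_1N}$.

If the second alternative is excluded, $B+w$ lies on the face and has density at most the uniform one. Hence $\Pr(V)\le e^{-2c_2N}$ for some $c_2>0$. Call $B$ *regular* if $\Pr_w(V)\le e^{-c_2N}$. Irregular tasks are exponentially rare.

Fix a regular $B$. It is good and lies outside $U$. For $w\in2\mathcal W$, put

$$y(w)=h(B)+m(B+w)-m(B),\qquad\varphi(w)=\Phi(y(w))-b(B+w).$$

The points $y(w)$ lie within $O^*(\sigma)$ of $h(B)$, so $\|D^k\varphi\|\lesssim L^k$. Thus $\varphi$ differs from its Taylor polynomial $\varphi_0$ of degree $k-1$ by $O^*((L\sigma)^k)=O(e^{-2N})$. Set $\Lambda=\mathbb E_w|\varphi_0|$. Then

$$\sup_{2\mathcal W}\big(|\varphi_0|+\sigma\|D\varphi_0\|\big)\lesssim\Lambda. \tag{8}$$

To see this, expand $\varphi_0$ in products of Legendre polynomials of the $w_j/\sigma$. There are at most $N^k$ terms, each involving fewer than $k$ variables and having a coefficient $O(\Lambda)$.

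Let $P_\perp$ be the projection onto $B^\perp$, and let

$$H=|B|^{-1}\big(Dm(B)|_{B^\perp}\big)^{-1}P_\perp .$$

By lemma 2, $\|H\|\lesssim1$. For $(B,w)\notin V$, let $v$ solve $Dm(B)v=P_\perp\rho(w)$ with $v_N=0$. Such a $v$ exists because $Dm(B)B=0$ and $B_N=1$. It satisfies $|v|\lesssim|\rho(w)|$, so $w+v\in2\mathcal W$. Since $h(B+w)=y(w)+\rho(w)$, equation (7) gives

$$y(w+v)-h(B+w)=Dm(B)v-\rho(w)+O^*(\sigma|v|)=O^*(\sigma\rho^*).$$

We also have

$$b(B+w+v)-b(B+w)=H\rho(w)+O^*(\sigma\rho^*).$$

Let $e(w)=|\Phi(h(B+w))-b(B+w)|$ be the error in direction made by the rule. As $\Phi$ is $L$-Lipschitz near $h(B)$, the last two relations imply

$$|\varphi(w+v)+H\rho(w)|\lesssim e(w)+L\sigma\rho^* .$$

Using (8) to replace $w+v$ by $w$, we obtain, outside $V$,

$$|\varphi_0(w)+H\rho(w)|\lesssim e(w)+L\sigma\rho^*+\Lambda e^{-c_1N}+e^{-2N}.$$

On $V$ the left-hand side is $O^*(\Lambda+|\rho|)$. Averaging over $w$, with $c_3=\min(c_1,c_2)$, gives

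$$\mathbb E_w|\varphi_0+H\rho|\lesssim\Xi+\Lambda e^{-c_3N}, \tag{9}$$

where

$$\Xi=\mathbb E_w\big[e\,1_{V^c}+L\sigma\rho^*+|\rho|1_V\big]+e^{-2N}.$$

It follows from (9) that $\Lambda\lesssim\mathbb E_w|\rho|+\Xi+\Lambda e^{-c_3N}$, and hence that $\Lambda\lesssim\mathbb E_w|\rho|+\Xi$. Now multiply $\varphi_0+H\rho$ by $|B|Dm(B)$. The result is a polynomial in $w$ plus $P_\perp\rho$. By (7) and (9),

$$X(B)\lesssim\Xi+e^{-c_3N}\mathbb E_w|\rho| .$$

For irregular $B$ we use $X(B)\le\mathbb E_w|\rho|$ instead.

Finally, average over $B$ and apply (3) to $e(w)$. Since $L\sigma$ and $2^{-N}/A$ are exponentially small, there is a $c_4>0$ such that

$$\mathbb EX\lesssim\mathbb E\big[\varepsilon(B,J(h(B)))1_{B\notin U}\big]+Ae^{-c_4N}.$$

Lemma 5 states that $\mathbb EX\ge Ae^{-o(N)}$, and the theorem follows. $\square$

## 4. Polynomial rules: attaining the bound

In this section we solve the fixed-point equation locally and then approximate the local solutions by a single polynomial.

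### 4.1. Local solutions

Given $\lambda$ and $\eta$, choose $\lambda'\in(0,\lambda)$ and $q\in(1,2]$ such that the bracket in (2), evaluated at $\lambda'$, exceeds $\kappa(\lambda)-\eta/2$. Fix $k$ with $k(\lambda-\lambda')>2$. Put $\sigma=e^{-\lambda'N}$ and $\delta=\sigma e^{-\sqrt N}$, and define

$$\Delta(B)=\zeta(B)+\mathbb E_v|r(B+v)-r(B)|,$$

with $v$ uniform on $[-\sigma,\sigma]^N$. By lemmas 1 and 3,

$$\mathbb E\Delta\lesssim e^{-N(\kappa(\lambda)-\eta/2)}. \tag{10}$$

If $\max_j|B_j-B'_j|\le\sigma/N$, the cubes of half-width $\sigma$ about $B$ and $B'$ share at least half their volume. Averaging the triangle inequality over their intersection gives

$$|r(B)-r(B')|\le2\Delta(B)+2\Delta(B'). \tag{11}$$

Consider the map $\mathcal M(z)=m(z)+z-z/|z|$. For good $B$, lemma 2 shows that $D\mathcal M(b)=Dm(b)+bb^{\mathsf T}$ has an inverse of norm $O^*(1)$. We apply the inverse function theorem with the derivative bounds on $m$. On a ball of radius $N^{-C}$ about $b$,

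$$|z-z'|\lesssim|\mathcal M(z)-\mathcal M(z')| .$$

The inverse is defined on a ball of radius $N^{-C'}$ about $m(b)$, and its first $k$ derivatives are $O^*(1)$. Using this branch, define

$$\Psi_B(y)=\mathcal M^{-1}(y-r(B)),\qquad\text{so that}\quad\Psi_B(h(B))=b .$$

There are finitely many Hebb vectors. For each one that belongs to a good task, fix a good representative whose $\Delta$ is at most twice the infimum over good tasks with that Hebb vector.

Given $y$, let $B'$ be the representative with the smallest $\Delta$ among those with $|h(B')-y|\le\delta$, breaking ties in a fixed order. Set $G(y)=\Psi_{B'}(y)$, or $G(y)=0$ if there is no such representative. Then $G$ is measurable and $|G|\le2$. We claim that

$$|G(y)-\Psi_B(y)|\lesssim\Delta(B)\qquad\text{for good $B$ and } |y-h(B)|\le\delta. \tag{12}$$

The selected $B'$ satisfies $\Delta(B')\le2\Delta(B)$, and lemma 3 gives $|b-b'|\lesssim\delta+\zeta(B)$.

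If $\zeta(B)\ge\delta$, then $G(y)$ and $\Psi_B(y)$ both lie within $O^*(\zeta(B))$ of $b$, which proves (12).

Otherwise $|b-b'|\lesssim\delta$, so (11) applies. Both $G(y)$ and $\Psi_B(y)$ then lie in the ball about $b$ on which $\mathcal M$ was inverted. Their images under $\mathcal M$ differ by $r(B)-r(B')$, and (12) follows again.

### 4.2. Proof of theorem 2

We use the classical Jackson–Stechkin operator [12]. Put $d=\lfloor e^{\lambda N}/N\rfloor$. Let $x_1,\dots,x_N$ be independent on $[-\pi,\pi]$, with density proportional to

$$\big[\sin(\lfloor d/k\rfloor x/2)/\sin(x/2)\big]^{2k}.$$

This density is an even trigonometric polynomial of degree at most $d$, and $\mathbb E|x_i|^k\le C_kd^{-k}$. With cosines taken componentwise, define

$$J(2\cos\theta)=\sum_{j=1}^k(-1)^{j-1}\binom kj\,\mathbb E_x\,G\big(2\cos(\theta+jx)\big).$$

The right-hand side is an even trigonometric polynomial of degree at most $d$ in each $\theta_i$. Hence $J$ is an algebraic polynomial of total degree at most $Nd\le e^{\lambda N}$, and $|J|\le2^{k+1}$ on $[-2,2]^N$.

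Let $B$ be good and write $h(B)=2\cos\theta$. The event $|x|>\delta/(2k)$ has probability $O^*((d\delta)^{-k})=O(e^{-N})$. Outside it, (12) lets us replace $G$ by $\Psi_B$ at a cost of $O^*(\Delta(B))$. The sum then differs from $b$ by a $k$th finite difference of $\Psi_B(2\cos(\cdot))$ with step $x$, which is $O^*(|x|^k)$. Therefore

$$|J(h(B))-b|\lesssim\Delta(B)+e^{-N}.$$

By (10) and lemma 2,

$$\mathbb E|J(h(B))-b|\lesssim e^{-N(\kappa(\lambda)-\eta/2)}.$$

Markov's inequality now bounds $\Pr(|J(h(B))|<\frac12)$. Lemma 3 bounds $\bar\varepsilon$, because $\big|J/|J|-b\big|\le2|J-b|$. $\square$

### 4.3. Proof of the corollary

Suppose that $J$ has degree at most $d$ and that $|J(y)|\le K$ for $|y|\le2$. Bernstein's inequality [12], applied along lines, gives $\|D^jJ(y)\|\le C_jKd^j$ for $|y|\le\frac32$.

If also $|J(h(B))|\ge1/K$, then $|J|\ge1/(2K)$ within distance $c/(K^2d)$ of $h(B)$. On that ball, $\|D^j\Phi\|\le C_j'(K^2d)^j$.

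For a tame sequence we can take $K=e^{o(N)}$. If $d\le e^{\lambda N}$, the rule is thus $(k,e^{(\lambda+\tau)N})$-smooth outside an exponentially rare set, for every fixed $k$ and $\tau>0$. Theorem 1 and the continuity of $\kappa$ give the lower bound, and theorem 2 shows that it is sharp. For the last assertion, include in $U$ the tasks on which the rule makes an error. $\square$

## 5. Discussion

We asked how far the finite-size corrections to Hebb's rule in [1] can be improved for random teachers. Among tame polynomial rules, the exponent $\ln(\pi/2)\approx0.452$ can be approached with arbitrarily small exponential degree. It cannot be exceeded until the degree passes $(\pi/e)^N\approx1.156^N$. By theorem 1, the same barrier applies to any resummation that is smooth on the corresponding scale.

The three regimes have a simple origin. The mean of $|\cos|$ is $2/\pi$, and the frequencies responsible for the mean $(2/\pi)^N$ of $|\Pi_B(t)|$ occur about once in an interval of length $(\pi/e)^N$. A rule of lower degree does not resolve them. Between $\lambda_1$ and $\lambda_2$, the error is set by the strongest unresolved resonances. Beyond $\lambda_2$, exponentially many resonances contribute, and the square-root law $(2^N\times\text{degree})^{-1/2}$ holds to exponential order.

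Our lower bound concerns the average over teachers. It survives the removal of any exponentially rare set, but we have not shown that it holds for almost every individual teacher. It is not a bound on computing time. We also leave open whether tameness can be dropped from the corollary, and how the exponent changes for biased inputs.

## Appendix A. Moments of the rough part

Covering an interval with periods of $|\cos|$ shows that, for $j\le n$, $t>0$ and any phase $\phi$,

$$\mathbb E|\cos(tB_j+\phi)|^q\le M(q)\Big(1+\frac{\pi}{2t}\Big). \tag{A1}$$

We first prove that, for $1<q\le2$, any amplitude $a\in L^q$ and any deterministic phases $\phi_j(t)$,

$$\Big\|\int_N^\infty a(t)\prod_j\cos\big(tB_j+\phi_j(t)\big)\,dt\Big\|_{L^q(\Pr)}\le CM(q)^{N/q}\|a\|_q, \tag{A2}$$

provided the improper integral converges almost surely. By Fatou's lemma we may assume that $a$ has bounded support, contained in $[N,\infty)$.

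Write $t_l=\tau+\pi l$ with $0\le\tau<\pi$. For fixed $\tau$, the functions $e^{it_lB_1}$ are orthonormal for $B_1$ uniform on $[-1,1]$. Put

$$z_l=a(t_l)\prod_{j\ge2}\cos\big(t_lB_j+\phi_j(t_l)\big).$$

Given $B_2,\dots,B_n$, the $L^q$ norm of $\sum_lz_l\cos(t_lB_1+\phi_1(t_l))$ is at most its $L^2$ norm. That norm is at most $\|z\|_{\ell^2}\le\|z\|_{\ell^q}$. By (A1) and $t_l\ge N$,

$$\mathbb E\|z\|_{\ell^q}^q\le CM(q)^N\sum_l|a(t_l)|^q .$$

Integrating over $\tau$ with the inequalities of Minkowski and Hölder proves (A2).

*Proof of lemma 1.* For $\frac12\le|B|\le2\sqrt N$, split $R=R_1+R_2$, where $R_1$ comes from $t>4N^2$ and $R_2$ from $N\le t\le4N^2$. Dirichlet's integral for the sign function gives, almost everywhere,

$$\partial_iR_1=\frac2\pi\int_{4N^2}^\infty\sin(tB_i)\prod_{j\ne i}\cos(tB_j)\,\frac{dt}t .$$

Change $B$ into $B+v$ one coordinate at a time. Each increment has the form (A2), with $|a(t)|\le C\min(|v|,1/t)$. Hence $\|a\|_q\le C_q|v|^{1-1/q}$, as required.

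For $R_2$, let $\Pi^*_B(t)$ be the largest of the products $\prod_j|\cos tB_j|$ with two factors omitted. Then

$$\|D^2R_2(B)\|\lesssim\int_N^{4N^2}\Pi^*_B(t)\,dt .$$

By (A1), this has $L^q$ norm $O^*(M(q)^{N/q})$, also after a fixed shift of $B$. The increment of $\nabla R_2$ therefore has norm $O^*(M(q)^{N/q}|v|)$. $\square$

## Appendix B. Inputs near the separating plane

Call $B$ *good* if

$$|B|^2\ge c_0N\qquad\text{and}\qquad\int_1^{4N^2}\Pi_B^*(t)\,dt\le N^{-3}.$$

For a small constant $c_0$, Chernoff's bound shows that the first condition fails with probability $O(4^{-N})$. For the second, choose a fixed $q$ so large that $M(q)(1+\pi/2)\le\frac14$. By (A1), the $q$th moment of the integral is $O^*(4^{-N})$, and Markov's inequality bounds the failure probability by $O^*(4^{-N})$.

Let $B$ be good, let $u\perp B$ be a unit vector, and put $z=u\cdot s$. For $|t|\le1$ we have

$$(\cos t)^N\le\Pi_B(t)\le e^{-c_0Nt^2/2},\qquad\sum_ju_j\tan(tB_j)=O(\sqrt N|t|^3).$$

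In particular, $I=\int_{-1}^1\Pi_B\,dt$ is of order $N^{-1/2}$. Direct calculation gives

$$\langle ze^{itB\cdot s}\rangle=i\,\Pi_B(t)\sum_ju_j\tan(tB_j),$$

$$\langle z^2e^{itB\cdot s}\rangle=\Pi_B(t)\Big[\sum_j\frac{u_j^2}{\cos^2(tB_j)}-\Big(\sum_ju_j\tan(tB_j)\Big)^2\Big].$$

Consequently, uniformly in $u$,

$$\int_{-1}^1\Big(|\langle ze^{itB\cdot s}\rangle|+|\langle z^2e^{itB\cdot s}\rangle-\Pi_B(t)|\Big)\,dt=O(I/N). \tag{B1}$$

For $j=0,1,2$ we also have $|\langle z^je^{itB\cdot s}\rangle|\le N\Pi^*_B(t)$. The range $1\le|t|\le4N^2$ therefore contributes $O(N^{-2})$ to the corresponding integrals.

*Proof of lemma 2.* Differentiate $F-R$ twice in the direction $u$. The range $t\le1$ contributes

$$\frac2\pi\int_0^1\langle z^2\cos(tB\cdot s)\rangle\,dt=\frac I\pi\,[1+O(1/N)] .$$

All other terms, including those with derivatives of $\chi$, are $O(N\int_1^{4N^2}\Pi_B^*\,dt)=O(N^{-2})$. $\square$

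*Proof of lemma 3.* Fix two smooth, compactly supported functions with values in $[0,1]$: a non-zero $\psi_1$ supported in $[1,2]$, and $\psi_2$ equal to one on $[-1,1]$. Let $\psi$ be either of them, let $\omega\in[2^{-N},1/N]$ be a power of two, and let $g$ be one of $1,s_i,s_is_j$. Then

$$\Big\langle g\,\psi\Big(\frac{B\cdot s}\omega\Big)\Big\rangle=\frac\omega{2\pi}\int\hat\psi(\omega t)\,\langle ge^{itB\cdot s}\rangle\,dt .$$

By (A2) with $q=2$, the part with $|t|>N$ has second moment $O(\omega2^{-N})$. The probability that it exceeds $\omega N^{-3}$ in modulus for some $g$ or $\psi$ is thus $O^*(2^{-N}/\omega)$.

For good $B$, let $\zeta(B)$ be the largest $\omega$ at which this happens, or $2^{-N}$ if there is none. For other $B$, let $\zeta(B)=1$. Summing over $\omega$ gives $\mathbb E\zeta\lesssim2^{-N}$. Both inequalities of the lemma are trivial when $B$ is not good.

Suppose that $B$ is good and $\zeta(B)<\omega\le1/N$. Put $\mu=(\omega I/2\pi)\int\psi$. For $|t|\le1$ we have $\hat\psi(\omega t)=\hat\psi(0)+O(1/N)$. Combining the three ranges of $t$ and using (B1), we find, uniformly in $u$,

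$$\langle\psi\rangle=\mu[1+O(1/N)],\qquad\langle z\psi\rangle=O(\mu/N),\qquad\langle z^2\psi\rangle=\mu[1+O(1/N)],$$

where $\psi$ is evaluated at $B\cdot s/\omega$.

Taking $\psi=\psi_2$ shows that a fraction $O(\omega)$ of inputs satisfies $|B\cdot s|\le\omega$. Every input on which $B$ and $B'$ disagree has $|B\cdot s|\le N|b-b'|$. Choose the smallest power of two $\omega$ exceeding both $N|b-b'|$ and $\zeta(B)$. This proves the second inequality, which is trivial if $\omega>1/N$.

For the first inequality, note that for $|z|\le\sqrt N$ and large $N$,

$$1\{z<-1/N\}\ge\frac{z^2-\sqrt Nz-\frac14}{2N}.$$

Taking $\psi=\psi_1$ shows that a fraction at least $c\,\omega N^{-3/2}$ of inputs satisfies

$$\omega\le B\cdot s\le2\omega,\qquad u\cdot s<-1/N. \tag{B2}$$

Write $b'=b\cos\theta+u\sin\theta$ with $0<\theta\le\pi$, and choose a power of two $\omega\in(\theta/(8N),\theta/(4N)]$. If $\omega\le\zeta(B)$, there is nothing to prove. Otherwise every input in (B2) has $b\cdot s\ge\omega/\sqrt N$ and $b'\cdot s<0$. In the identity

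$$(b-b')\cdot\big(h(B)-h(B')\big)=\big\langle(b\cdot s-b'\cdot s)\,[\operatorname{sgn}(b\cdot s)-\operatorname{sgn}(b'\cdot s)]\big\rangle$$

every term on the right is non-negative, and the inputs in (B2) contribute at least $c\,\omega^2N^{-2}$. The left-hand side is at most $\theta\,|h(B)-h(B')|$. Hence $|b-b'|\le\theta\lesssim|h(B)-h(B')|$. $\square$
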